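# Ruling Out Closed Forms for Minimizing Quantum Rényi Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The Petz–Augustin information, sandwiched Augustin information, conditional sandwiched Rényi entropy, and sandwiched Rényi information are computed iteratively because no formulas for them are known. We ask whether formulas exist, and prove two impossibility theorems. The first concerns formulas of any length built from elementary functions and matrix diagonalizations. At irrational orders, none of the four quantities has such a formula, even for a qubit. At rational orders other than one, any such formula for $d$-dimensional states must diagonalize a matrix of size at least $2^{d-1}$. The second concerns formulas that may apply arbitrary holomorphic functions to block matrices and are regular at some commuting input. For ensembles of $n\ge2$ states, the three sandwiched problems have such a formula of dimension-independent length if and only if $n=2$ and the order is $1/2$. In particular, the Bures–Wasserstein barycenter of three matrices has none.

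## 1 Introduction

Many error exponents in quantum information theory are expressed through the minimum of a Rényi divergence over quantum states. For the Petz–Rényi information, the minimization can be done by hand. By the quantum Sibson identity [Sib69, SW13], the minimizer for an ensemble $(P_k,\rho_k)_k$ is proportional to
$$
\Big(\sum_k P_k\rho_k^\alpha\Big)^{1/\alpha}.
$$
You, Cheng, and Li [YCL22] studied four quantities for which no such identity is available. They gave the lack of closed forms as a reason to develop an iterative method, and later work does the same [CTL26]. We are not aware of a proof that closed forms do not exist, or of a precise formulation of this claim.

The claim is not obvious. The optimality conditions are nonlinear matrix equations, but one of them, for two states at order $1/2$, does have an explicit solution. Moreover, unsolvability by radicals would say nothing, because the Sibson identity already requires diagonalizing a matrix. A meaningful impossibility theorem must grant diagonalization and matrix functions for free.

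We prove two such theorems.

- We allow any number of arithmetic operations, exponentials, logarithms, case distinctions, and diagonalizations. This includes tensor products and partial traces. At irrational orders, none of the four quantities can be computed in this way. At rational orders, one must diagonalize matrices whose size is exponential in the dimension, hence doubly exponential in the number of qubits (Theorem 5.3).
- We allow arbitrary holomorphic functions of block matrices, together with scalar parameters that depend on the input in any analytic way. For $n\ge2$ states in dimension $d$, a formula for a sandwiched minimizer that is valid near a commuting input needs at least $d-n-2$ parameters. The only exception is the case of two states at order $1/2$ (Theorem 6.3).

## 2 Related Work

Hayashi and Tomamichel [HT16] and Mosonyi and Ogawa [MO21] characterized the sandwiched minimizers by fixed-point equations. Numerical approaches to these and related problems include mirror descent [YCL22], fixed-point iterations [BRT23, CTL26], and interior-point methods [HSF25]. At order $1/2$, the minimizer is a normalized Bures–Wasserstein barycenter. Bhatia, Jain, and Lim [BJL19] present the formula for two matrices and note that none is known for three.

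Bajaj [Baj88] proved that the geometric median cannot be computed by radicals. The closest precedent for our first model is the root computation tree of Bannister et al. [BDEG14], who obtained polynomial lower bounds on the degrees needed in graph drawing. We add exponentials and logarithms, and hence radicals of all orders. Our treatment of elementary functions follows the Liouville tradition [Rit48], and the group-theoretic step is standard [Kho14]. Blakaj and Wolf [BW23] showed that various entropy-constrained sets are not semialgebraic, which does not exclude formulas containing logarithms.

The closest precedent for our second theorem is the work of Hillar, Levine, and Rhea [HLR13], who found word equations that cannot be solved by products and rational powers. Their formulas contain no sums, traces, or other matrix functions. The invariant we use is a form of the rotational curvature of Phong and Stein [PS86].

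## 3 Problem Formulation

### 3.1 Four Objective Functions

An *input* consists of a probability vector $P\in\mathbb R^n$ and density matrices $\rho_1,\dots,\rho_n$ on $\mathbb C^d$. For a full-rank density matrix $\sigma$, put
$$
Q_k=\operatorname{Tr}\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho_k\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].
$$
On classical-quantum states, the objectives in [YCL22] are
$$
\begin{aligned}
f_{\rm Petz}&=\frac1{\alpha-1}\sum_kP_k\log\operatorname{Tr}[\rho_k^\alpha\sigma^{1-\alpha}],
&f_{\rm sandA}&=\frac1{\alpha-1}\sum_kP_k\log Q_k,\\
f_{\rm sandR}&=\frac1{\alpha-1}\log\sum_kP_kQ_k,
&f_{\rm cond}&=\frac1{\alpha-1}\log\sum_kP_k^\alpha Q_k .
\end{aligned}
$$
Throughout, $\alpha\in(0,2]\setminus\{1\}$ for $f_{\rm Petz}$, and $\alpha\in[1/2,\infty)\setminus\{1\}$ for the three sandwiched objectives. In these ranges the objectives are convex in $\sigma$.

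We minimize over full-rank density matrices and denote the infimum by $f^\star$. The four infima are the Petz–Augustin information, the sandwiched Augustin information, the sandwiched Rényi information, and the negative of the conditional sandwiched Rényi entropy. We call the first two objectives *Augustin objectives* and the last two *Rényi objectives*. Write $w_k=P_k$ for $f_{\rm sandR}$, $w_k=P_k^\alpha$ for $f_{\rm cond}$, and $r=1/\alpha$.

We need the known optimality condition [HT16, MO21] in the following form.

**Proposition 3.1.** *Let $f$ be a sandwiched objective, let $P$ have positive entries, and let every $\rho_k$ have full rank. Then a minimizer exists. A full-rank density matrix $\sigma$ is a minimizer if and only if*
$$
\sigma=\sum_k\mu_k(X\rho_k)^\alpha,\qquad X:=\sigma^{r-1},\tag{1}
$$
*where $\mu_k=P_k/Q_k$ for $f_{\rm sandA}$ and $\mu_k=w_k/\sum_lw_lQ_l$ for the Rényi objectives.*

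*Proof.* For $\alpha>1$, the objective tends to infinity at singular states. For $\alpha<1$, it extends continuously to them. Mixing a singular state with a fraction $\varepsilon$ of $I/d$ then raises each $Q_k$ by at least $C\varepsilon^{1-\alpha}-O(\varepsilon)$, where $C>0$. So the infimum is attained at full rank.

By convexity, the minimizers are the stationary points. In the variable $X$, we have $Q_k=\operatorname{Tr}[(X\rho_k)^\alpha]$, and the constraint is $\operatorname{Tr}X^{1/(r-1)}=1$. The Lagrange condition, multiplied on the left by $X$, says that the two sides of (1) are proportional. Both have unit trace. ∎

### 3.2 Closed Forms

A *closed form of degree $N$* for a function of real variables is a finite computation tree that returns the value of the function everywhere on its domain. Each node does one of the following:

- introduces a complex constant;
- performs an arithmetic operation, a complex conjugation, an exponential, or a principal logarithm;
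- lists, in lexicographic order, the roots of a monic polynomial of degree at most $N$ whose coefficients have been computed;
- branches on the sign of a computed real number.

For $f^\star$, the variables are the entries of $P$ and the real and imaginary parts of the entries of the states. The tree may have any size and may depend arbitrarily on $\alpha$, $d$, and $n$. It can multiply and invert matrices of any size, and it can diagonalize matrices of size at most $N$. The Sibson identity gives a closed form of degree $d$.

### 3.3 Matrix Formulas

Let $\tau_1,\dots,\tau_T$ be real-valued, real-analytic functions of the input. A *matrix formula with $T$ parameters* is a finite list of $d\times d$ matrices that begins with
$$
I,\ \rho_1,\dots,\rho_n,\ \tau_1I,\dots,\tau_TI .
$$
Each later matrix is one of the following:

- a linear combination with constant coefficients, a product, or an adjoint of earlier matrices;
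- a block of $g(M)$, where $M$ is a square block matrix made of earlier matrices and $g$ is a fixed function holomorphic near the spectrum of $M$.

The length, the block sizes, and the functions $g$ may depend on $d$. The parameters may be probabilities, traces, simple eigenvalues, solutions of scalar equations, or $f^\star$ itself.

Call an input *classical* if $P$ has positive entries and the states have full rank and commute. A matrix formula *represents the minimizer* if, on a neighborhood of some classical input, all its steps are defined and its last matrix is a minimizer. The neighborhood is taken among all inputs, so it contains noncommuting ones.

## 4 Algebraic Preliminaries

### 4.1 Towers of Fields

Let $\mathcal M$ be the field of meromorphic germs at a point of $\mathbb C^{m+1}$, with coordinates $c=(c_0,\dots,c_m)$ and partial derivatives $\partial_0,\dots,\partial_m$. A *tower of degree $N$* is a chain
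$$
\mathbb C(c)=\mathbb F_0\subseteq\dots\subseteq\mathbb F_L\subseteq\mathcal M,\qquad \mathbb F_j=\mathbb F_{j-1}(\theta_j).
$$
Here $\theta_j$ is an exponential or a logarithm of an element of $\mathbb F_{j-1}$, or is algebraic of degree at most $N$ over $\mathbb F_{j-1}$. Every $\mathbb F_j$ is closed under partial derivatives.

**Lemma 4.1.** *If $V$ has a closed form of degree $N$ on a nonempty open set $U\subseteq\mathbb R^{m+1}$, then its germ at some point of $U$ lies in a tower of degree $N$.*

*Proof.* Walk down the tree, shrinking $U$ so that all computed values are analytic and a single branch is followed. This is possible because a real-analytic function vanishes identically or has constant sign on a smaller open set. Likewise, logarithms and ordered roots are analytic on a smaller open set. Adjoin each new value together with its complex conjugate. The conjugate arises from conjugates of earlier values by a step of the same type. ∎

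### 4.2 Two Existing Results

The first is the uniform position theorem [ACGH85, Ch. III, §1], combined with the equality of monodromy and Galois groups [Har79].

**Lemma 4.2.** *Let $\Gamma\subset\mathbb C^{m+1}$ be an irreducible algebraic curve of degree $D$. The Galois group over $\mathbb C(c)$ of the $D$ points where $\Gamma$ meets the hyperplane $\{\xi:\sum_jc_j\xi_j=1\}$ is the symmetric group $S_D$.*

The second is Ax's theorem.

**Lemma 4.3** ([Ax71, Theorem 3]). *Let $\delta$ be a derivation of a field of characteristic zero, with kernel $C$. Let $L\ge1$, and suppose that $y_j\ne0$ and $\delta y_j=y_j\,\delta z_j$ for $j=1,\dots,L$. If $z_1,\dots,z_L$ are $\mathbb Q$-linearly independent modulo $C$, then $C(z_1,y_1,\dots,z_L,y_L)$ has transcendence degree at least $L+1$ over $C$.*

## 5 Closed Forms and Their Degrees

We first show that intersecting a curve with a variable hyperplane is hard. We then construct inputs for which computing $f^\star$ requires finding such an intersection.

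### 5.1 Hyperplane Sections

Write $\langle c,\xi\rangle=\sum_jc_j\xi_j$.

**Lemma 5.1.** *Let $\gamma=(\gamma_0,\dots,\gamma_m)$ be a holomorphic germ of one variable. Let $u\in\mathcal M$ be a nonconstant holomorphic germ such that $\xi=\gamma\circ u$ satisfies $\langle c,\xi\rangle=1$. Suppose that the coordinates of $\xi$ lie in a tower of degree $N$.*

1. *If $m=1$, then $\gamma_0$ and $\gamma_1$ are algebraically dependent over $\mathbb C$.*
2. *If the image of $\gamma$ lies on an irreducible algebraic curve of degree $D\ge5$, then $N\ge D$.*

*Proof of part 1.* Suppose that $\xi_0$ and $\xi_1$ are algebraically independent. Let $\delta=\xi_1\partial_0-\xi_0\partial_1$, and let $C\subset\mathcal M$ be its kernel. Differentiating $\langle c,\xi\rangle=1$ gives $\xi=-\langle c,\gamma'(u)\rangle\nabla u$. Hence $\delta u=0$, and $\xi_0,\xi_1\in C$.

The gradient of any nonconstant $s\in C$ is a nonzero multiple of $\xi$, so
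$$
\xi=\nabla s/\langle c,\nabla s\rangle.\tag{2}
$$

Replace each field in the tower by its algebraic closure inside $\mathcal M$, delete repetitions, and stop at the first field containing $\xi_0$ and $\xi_1$. Call the resulting chain $\mathbb F_0\subset\dots\subset\mathbb F_L$. Each $\mathbb F_j$ is algebraic over $\mathbb F_{j-1}(z_j,e^{z_j})$ for some $z_j$, and exactly one of $z_j,e^{z_j}$ lies in $\mathbb F_{j-1}$. Thus $\mathbb F_L$ has transcendence degree $L+2$ over $\mathbb C$, and $L$ over $\mathbb C(\xi_0,\xi_1)$.

If $L=0$, then $c_0$ and $c_1$ are algebraic over $C$ and therefore lie in $C$. This gives $\xi=0$, which is false. So $L\ge1$. By (2) and the choice of $L$, we have $C\cap\mathbb F_{L-1}=\mathbb C$.

Suppose that $z=\sum_jn_jz_j\in C$ with integers $n_j$, not all zero. Both $z$ and $e^z$ lie in $C$, and one of them lies in $\mathbb F_{L-1}$. Hence $z$ is constant. For the largest $j$ with $n_j\ne0$, both $z_j$ and $e^{z_j}$ are then algebraic over $\mathbb F_{j-1}$, which is impossible.

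By Lemma 4.3, the elements $z_j,e^{z_j}$ generate a field of transcendence degree at least $L+1$ over $C$. Since $C\supseteq\mathbb C(\xi_0,\xi_1)$, that degree is at most $L$, a contradiction. ∎

*Proof of part 2.* Suppose that $N<D$. Let $\mathcal G_j$ be the Galois group of the $D$ intersection points over the field $\mathbb F_j$ of the original tower. We show by induction that $\mathcal G_j$ contains the alternating group $A_D$. For $j=0$, this is Lemma 4.2. There are three kinds of steps.

- If $\theta_j$ is transcendental over $\mathbb F_{j-1}$, then $\mathcal G_j=\mathcal G_{j-1}$.
- If $\theta_j$ has degree at most $N$, then $\mathcal G_j\cap A_D$ has index at most $N$ in $A_D$. The group $A_D$ has no proper subgroup of index less than $D$.
- Suppose that $\theta_j$ is a logarithm or an exponential with minimal polynomial $t^q+a_1t^{q-1}+\dots+a_q$. Its conjugates satisfy the same differential equations as $\theta_j$. Taking their sum or product shows that $q\theta_j+a_1$ or $\theta_j^q/a_q$, respectively, is constant. The extension is therefore trivial or cyclic. So $\mathcal G_j$ contains the commutator subgroup of $\mathcal G_{j-1}$, which is $A_D$.

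Thus $\mathcal G_L$ fixes no intersection point. But $\xi$ is an intersection point with coordinates in $\mathbb F_L$. ∎

### 5.2 Hard Instances

Set $(\kappa,\beta)=(0,\frac1{1-\alpha})$ for the Augustin objectives and $(\kappa,\beta)=(\alpha,\frac\alpha{1-\alpha})$ for the Rényi objectives. Let $\phi(t)=\log t$ if $\kappa=0$, and $\phi(t)=t^\kappa/\kappa$ otherwise. Let $\psi(t)=t^\beta/\beta$.

Put $\chi=1$ if $\beta=1$, and $\chi=0$ otherwise. Thus $\chi=1$ only for the Rényi objectives at order $1/2$.

Let $m=d-1$ and fix $b_1,\dots,b_m>0$. For positive $c$, $u$, and $v_1,\dots,v_m$, define
$$
\Phi_c(u,v)=c_0\phi(u)-\psi(u)+\sum_{j=1}^mc_j\big[\phi(b_ju+v_j)+\chi\phi(v_j)-\psi(v_j)\big].
$$
Let $V(c)$ be the supremum of $\Phi_c$ if $\alpha<1$, and its infimum if $\alpha>1$.

**Lemma 5.2.** *Let $n\ge1+(2+\chi)m$. If $f^\star$ has a closed form of degree $N$, then so does $V$.*

*Proof.* Substitute $u=\lambda\sigma_0^{1/\beta}$ and $v_j=\lambda(\sigma_j/c_j)^{1/\beta}$, where $\lambda>0$ and $(\sigma_0,\dots,\sigma_m)$ is a positive probability vector. Then
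$$
\Phi_c=\sum_\ell q_\ell\,\phi\big(\lambda L_\ell(\sigma)\big)-\psi(\lambda),\qquad L_\ell(\sigma)=\sum_ia_{\ell i}\sigma_i^{1/\beta}.
$$
Each $q_\ell$ is one of the $c_j$. Each vector $a_\ell$ has one or two nonzero entries, which are positive and explicit in $c$.

For the Augustin objectives, optimizing over $\lambda$ gives
$$
\sum_\ell q_\ell\log L_\ell(\sigma)+\frac{\bar q}{\beta}(\log\bar q-1),\qquad\bar q=\sum_\ell q_\ell .
$$
Choose $P_\ell\propto q_\ell$ and $\rho_\ell\propto\operatorname{diag}(a_\ell)^{1/\alpha}$. On diagonal states, $(\alpha-1)\bar qf$ then differs from this expression by an explicit function of $c$.

For the Rényi objectives, we have $1/\alpha-1/\beta=1$. Optimizing over $\lambda$ gives $S(\sigma)^{1/\alpha}$, where $S=\sum_\ell q_\ell L_\ell^\alpha$. For each $\ell$, take the pure state with amplitudes $(a_{\ell i}/\|a_\ell\|_1)^{1/2}$. If it has two nonzero amplitudes, also take the state with the opposite relative sign.

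For diagonal $\sigma$, these states have $Q=(L_\ell(\sigma)/\|a_\ell\|_1)^\alpha$. Choose $P$ so that the states belonging to $\ell$ share equally a total weight $w$ proportional to $q_\ell\|a_\ell\|_1^\alpha$. Then $(\alpha-1)f$ differs from $\log S$ by an explicit function of $c$.

In both cases, we can repeat states and split their weights to obtain exactly $n$ states. The objective is invariant under conjugation by diagonal sign matrices. By convexity, its infimum equals the infimum over diagonal states. Hence $V(c)$ is obtained from $f^\star$ by arithmetic operations, exponentials, and logarithms. ∎

### 5.3 Degree Lower Bound

**Theorem 5.3.** *Let $f$ be any of the four objectives.*

1. *If $\alpha$ is irrational, then $f^\star$ has no closed form of any degree for $d=2$ and $n=3$.*
2. *If $\alpha$ is rational, $d\ge4$, and $n\ge3d$, then every closed form for $f^\star$ has degree at least $2^{d-1}$.*

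**Remark 5.1.** The distinction between the two cases is necessary. For a Rényi objective at a rational order, $e^{(\alpha-1)f^\star}$ is semialgebraic by the Tarski–Seidenberg theorem, so some closed form exists. At the size $d=2^7$, $n=2^{10}$ used in experiments in [YCL22], part 2 gives degree at least $2^{127}$.

*Proof.* Suppose that $f^\star$ has a closed form of degree $N$. By Lemma 5.2, so does $V$.

For $\alpha<1$, the function $\Phi_c$ is concave. For $\alpha>1$, it is convex in $(\log u,\log v)$. In both cases, its value at any positive critical point is $V(c)$.

*Step 1: Elimination of $v$.* For each $u>0$, the equation
$$
(u+v)^{\kappa-1}+\chi v^{\kappa-1}=v^{\beta-1}\tag{3}
$$
has a unique positive solution $v(u)$, which is analytic in $u$. If $\chi=0$, this holds because the derivative of $\log[(u+v)^{\kappa-1}v^{1-\beta}]$ with respect to $\log v$ lies between $1-\beta$ and $\kappa-\beta$. These two numbers are nonzero and have the same sign. If $\chi=1$, the right side of (3) is one, and the left side decreases from infinity to zero with negative derivative.

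Let $W(u)=\phi(u+v)+\chi\phi(v)-\psi(v)$ at $v=v(u)$. Then $z:=W'(u)=(u+v)^{\kappa-1}$, and (3) gives
$$
u=H(z):=\begin{cases}z^{1/(\kappa-1)}-z^{1/(\beta-1)},&\chi=0,\\ z^{-2}-(1-z)^{-2},&\chi=1.\end{cases}\tag{4}
$$

*Step 2: Reduction to a hyperplane section.* With $v_j=v(b_ju)$, the remaining critical point equation is $\langle c,\gamma(u)\rangle=1$, where
$$
\gamma(u)=u^{1-\beta}\big(u^{\kappa-1},\,b_1W'(b_1u),\dots,b_mW'(b_mu)\big).
$$
Since $\kappa\ne\beta$, the implicit function theorem applies at $c=(1,0,\dots,0)$ and $u=1$. It gives an analytic solution $u(c)$, with $\partial_0u\ne0$, on a nonempty open set of positive $c$. On this set,
$$
\partial_0V=\phi(u),\qquad\partial_jV=W(b_ju),\qquad b_jW'(b_ju)=\frac{\partial_0\partial_jV}{\partial_0u}\quad(j\ge1).
$$
By Lemma 4.1, a germ of $V$ lies in a tower of degree $N$. After adjoining further exponentials and logarithms, so do $u$ and the coordinates of $\gamma\circ u$. Hence Lemma 5.1 applies.

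*Step 3: Irrational orders.* Take $m=1$ and $b_1=1$. Here $\chi=0$ and $\beta$ is irrational. With $t=v(u)/u$, equation (3) gives
$$
\gamma_1=t^{\beta-1},\qquad\gamma_1/\gamma_0=(1+t)^{\kappa-1}.
$$
The function $t$ is nonconstant because $\gamma_0$ is. By Lemma 5.1, some nonzero polynomial vanishes identically at $(t^{\beta-1},(1+t)^{\kappa-1})$.

Continue this identity along small loops around $t=0$. The first argument takes infinitely many values while the second stays fixed. Since the second argument is a nonconstant function of $t$, the polynomial must be zero, a contradiction.

*Step 4: Rational orders.* By (4), $W'$ is an algebraic function. We claim that it has a branch point in $\mathbb C\setminus\{0\}$. It suffices to find a critical point of a branch of $H$ with nonzero critical value.

If $\chi=0$, write $H=z^{e_1}-z^{e_2}$, where $e_1,e_2$ are distinct and nonzero. On the Riemann surface of $\log z$, choose a point with $z^{e_2-e_1}=e_1/e_2$. There $H'=0$ and $H=z^{e_1}(1-e_1/e_2)\ne0$. If $\chi=1$, choose $z$ with $z/(1-z)=e^{\mathrm i\pi/3}$. There $H'=0$ and $H=z^{-2}(1-e^{2\pi\mathrm i/3})\ne0$.

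Let $B$ be the finite, nonempty set of branch points of $W'$ in $\mathbb C\setminus\{0\}$. It does not depend on the $b_j$, so we may choose them to make the sets $B/b_j$ pairwise disjoint. Let $q$ be a common denominator of $\kappa$ and $\beta$. The extension
$$
\mathbb C\big(u^{1/q},W'(b_1u),\dots,W'(b_{j-1}u)\big)\supseteq\mathbb C(u)
$$
is unramified above $B/b_j$, so it does not contain $W'(b_ju)$. It follows that $\gamma_j\notin\mathbb C(\gamma_0,\dots,\gamma_{j-1})$ for each $j\ge1$. Therefore
$$
[\mathbb C(\gamma_0,\dots,\gamma_m):\mathbb C(\gamma_0)]\ge2^m .
$$
The irreducible curve containing the image of $\gamma$ thus meets a general hyperplane $\{\xi_0=\text{constant}\}$ in at least $2^m$ points. Its degree is at least $2^m\ge8$, and Lemma 5.1 gives $N\ge2^{d-1}$. ∎

**Remark 5.2.** The hard instances for the Augustin objectives are diagonal, so the theorem also holds for the classical Augustin information.

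The hard instances for $f_{\rm cond}$ have explicit purifications with an $n$-dimensional environment. By the duality of min- and max-entropy [KRS09], any closed form for the conditional min-entropy on $\mathbb C^{3d}\otimes\mathbb C^{3d}$, with $d\ge4$, has degree at least $2^{d-1}$.

## 6 Matrix Formulas and Their Parameters

At a classical input, the derivative of a matrix formula is built from divided differences, whose denominators have a special form. We show that the derivative of the minimizer has a denominator that cannot arise in this way.

### 6.1 Cauchy-Like Functions

Let $U_1,U_2\subseteq\mathbb R^n_{>0}$ be connected open sets. A function on $U_1\times U_2$ is *separable* if it is a finite sum of products $g(x)h(y)$ of complex-valued analytic functions. It is *Cauchy-like* if it has the form
$$
\frac{R(x,y)}{\prod_l\big(g_l(x)-h_l(y)\big)},
$$
where $R$ is separable, the finitely many $g_l,h_l$ are analytic, and no factor vanishes identically. Cauchy-like functions form a ring closed under complex conjugation.

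Write $|x|=x_1+\dots+x_n$, also for complex $x$. The denominator we will meet is
$$
K(x,y)=\frac{|x|-|y|}{(|x|/|y|)^{r-1}-1}-\sum_{k=1}^n\frac{x_k-y_k}{(x_k/y_k)^r-1}.
$$
Let $\Omega$ be the universal cover of $\{x\in\mathbb C^n:x_1\cdots x_n|x|\ne0\}$. The function $K$ continues meromorphically to $\Omega\times\Omega$. It becomes separable after multiplication by
$$
\Delta=(|x|^{r-1}-|y|^{r-1})\prod_k(x_k^r-y_k^r).
$$

A zero of $K$ in $\Omega\times\Omega$ is *regular* if $\Delta$ and both partial gradients $\partial_xK$, $\partial_yK$ are nonzero there. It is *flat* if, in addition,
$$
\partial_x\partial_yK[\xi,\eta]=0\qquad\text{whenever }\ \partial_xK[\xi]=\partial_yK[\eta]=0.\tag{5}
$$
Flatness is unchanged by multiplying $K$ by a nonvanishing function, or by changing coordinates in $x$ and $y$ separately.

**Lemma 6.1.** *If $1/K$ is Cauchy-like on some $U_1\times U_2$, then every regular zero of $K$ is flat.*

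*Proof.* Absorbing the factors of $\Delta$ into the product, we have
$$
(\Delta K)\,R=\prod_l\big(g_l(x)-h_l(y)\big)\tag{6}
$$
with $R$ separable. The functions $R,g_l,h_l$ need not continue to the zeros of $K$. We therefore replace them by other functions that satisfy the same algebraic relations.

Let $\mathbb E$ be the field generated over $\mathbb C$ by the $x_k$, the $x_k^r$, and $|x|^r$. Its elements continue meromorphically to $\Omega$. Let $\mathbb E_1$ be generated over $\mathbb E$ by the finitely many functions of $x$ that occur in (6). Define $\mathbb E_2$ in the same way for $y$. Functions of $x$ and functions of $y$ are linearly disjoint over $\mathbb C$, so (6) holds in $\mathbb E_1\otimes_{\mathbb C}\mathbb E_2$.

Choose a transcendence basis of $\mathbb E_1$ over $\mathbb E$, and a primitive element for the remaining finite extension. Send the basis to holomorphic functions on $\Omega$ that are algebraically independent over $\mathbb E$. Such functions can be found among $e^{x_1},e^{x_1^2},\dots$.

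The minimal polynomial of the primitive element then has meromorphic coefficients on $\Omega$ and nonzero discriminant. It has a holomorphic root near each point outside a proper analytic subset. Consequently, at each point of a dense open set $\Omega_1\subseteq\Omega$, the field $\mathbb E_1$ embeds into the meromorphic germs. The embedding extends the continuation of $\mathbb E$, and the functions of $x$ in (6) have holomorphic images. Construct $\Omega_2$ in the same way.

Near each point of $\Omega_1\times\Omega_2$, we now have an identity (6) with the continued $\Delta K$ and new holomorphic functions $R,g_l,h_l$. No factor on the right is identically zero, since the embeddings are injective and fix $\mathbb C$.

Near a regular zero, $Z=\{K=0\}$ is a smooth hypersurface, and both of its projections to $\Omega$ are submersions. Hence $Z\cap(\Omega_1\times\Omega_2)$ is dense in $Z$. Near any point of this intersection, some factor $g(x)-h(y)$ vanishes on $Z$. Neither $g$ nor $h$ is constant, since otherwise both would equal the same constant.

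So $dg$ and $dh$ are nonzero at a dense set of nearby points of $Z$. At those points, $K$ is a nonvanishing multiple of $g(x)-h(y)$, whose mixed derivatives are zero. Thus (5) holds on a dense subset of $Z$, and by continuity at the given zero. ∎

**Lemma 6.2.** *Let $r\in(0,2]\setminus\{1\}$ and $n\ge2$, with $(r,n)\ne(2,2)$. Then $K$ has a regular zero that is not flat.*

*Proof.* Splitting the last coordinates of $x$ and $y$ into equal parts leaves $K$ unchanged. It also takes a non-flat regular zero to a non-flat regular zero. So it suffices to treat $r=2$, $n=3$, and $r<2$, $n=2$.

*Case $r=2$, $n=3$.* Here $K=\sum_k1/\zeta_k$, where $\zeta_k=1/x_k+1/y_k$. The point $x=(3,3,1)$, $y=(3/2,3/2,-2/3)$ is a regular zero. In the coordinates $1/x_k$ and $1/y_k$, the mixed Hessian is $2\operatorname{diag}(\zeta_k^{-3})$. A nondegenerate bilinear form on $\mathbb C^3$ cannot vanish on a product of two planes, so (5) fails.

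*Case $r<2$, $n=2$.* Suppose that all regular zeros are flat. Starting from a positive vector, continue $x$ along the loop $e^{\mathrm it}x$, $0\le t\le2\pi$. This multiplies $x_k^r$ and $|x|^{r-1}$ by $\omega=e^{2\pi\mathrm ir}\ne1$. On the new sheet, $\Delta\neq0$ near $x=y$, and Taylor expansion gives
$$
K=\frac{\omega}{(\omega-1)^2}\Big[r\sum_k\frac{(x_k-y_k)^2}{y_k}-(r-1)\frac{(|x|-|y|)^2}{|y|}\Big]+O(\|x-y\|^3).
$$
Write $x=e^a(\cos^2\theta,\sin^2\theta)$ and $y=e^{a'}(\cos^2\theta',\sin^2\theta')$. We work near $a=2\pi\mathrm i$, $a'=0$, and $\theta=\theta'=\pi/4$. To second order, the bracket equals
$$
|y|\big[(a-2\pi\mathrm i-a')^2+4r(\theta-\theta')^2\big].
$$
Fix either sign in $\nu=\pm2\mathrm i\sqrt r$, and introduce the coordinates
$$
p=a-2\pi\mathrm i+\nu\theta,\quad q=a-2\pi\mathrm i-\nu\theta,\quad p'=a'+\nu\theta',\quad q'=a'-\nu\theta'.
$$
The quadratic term of $K$ is a nonzero multiple of $(p-p')(q-q')$.

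Substitute $p-p'=s(q-q')$, divide $K$ by $(q-q')^2$, and solve for $s$ near zero by the implicit function theorem. This gives a holomorphic function $J$ such that $K$ vanishes wherever
$$
G:=p-p'-(q-q')^2J(q,p',q')
$$
does. Near zeros of $G$ with $q-q'$ small and nonzero, $K$ is a nonvanishing multiple of $G$. These zeros are regular.

With subscripts denoting partial derivatives, flatness reads $G_{qq'}G_{p'}-G_{qp'}G_{q'}=0$. So $G_{q'}/G_{p'}$ does not depend on $q$. It vanishes at $q=q'$, hence identically. Then $(q-q')^2J$ does not depend on $q'$, and setting $q'=q$ shows that it is zero. Thus $K$ vanishes on $\{p=p'\}$.

Within this set, consider the path
$$
a'=0,\qquad\theta'=\pi/2-\theta,\qquad a=2\pi\mathrm i+\nu(\pi/2-2\theta).
$$
The equation $K=0$ gives
$$
e^a-1=\big(e^{(r-1)a}-1\big)\left[\frac{e^a\cos^2\theta-\sin^2\theta}{e^{ra}\cot^{2r}\theta-1}+\frac{e^a\sin^2\theta-\cos^2\theta}{e^{ra}\tan^{2r}\theta-1}\right].
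$$
Since $a$ is purely imaginary, both sides are analytic for $0<\theta<\pi/4$. The identity therefore holds on that whole interval.

As $\theta\to0$, the bracket tends to one. Hence $e^{(2-r)a}=1$ at $a=2\pi\mathrm i(1\pm\sqrt r/2)$. Both signs were allowed, so both numbers
$$
(2-r)\big(1\pm\sqrt r/2\big)
$$
are integers. Their sum is $4-2r$, which forces $r\in\{1/2,3/2\}$. Their difference $(2-r)\sqrt r$ is then irrational, a contradiction. ∎

### 6.2 Parameter Lower Bound

**Theorem 6.3.** *Let $f$ be a sandwiched objective and let $n\ge2$.*

1. *If $(\alpha,n)\ne(1/2,2)$, then every matrix formula representing the minimizer has at least $d-n-2$ parameters.*
2. *If $(\alpha,n)=(1/2,2)$, then one matrix formula with two parameters represents the minimizer in every dimension.*

**Remark 6.1.** The minimizer of $f_{\rm Petz}$ has the form $(\sum_k\mu_k\rho_k^\alpha)^{1/\alpha}$, with only $n$ unknown scalars $\mu_k$ (see, e.g., [CTL26]). Part 1 rules out an analogous reduction for the sandwiched objectives. Part 2 is the known formula for two matrices [BJL19], and we include it to complete the classification.

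*Proof of part 1.* Suppose that a formula with $T\le d-n-3$ parameters represents the minimizer. Choose the basis so that the states of the underlying classical input are diagonal. We show that $1/K$ is Cauchy-like, which contradicts Lemmas 6.1 and 6.2.

*Step 1: Coordinates for diagonal inputs.* Given $x^{(1)},\dots,x^{(d)}\in\mathbb R^n_{>0}$ with $\sum_i|x^{(i)}|=1$, define
$$
\mu_k=\Big(\sum_i(x^{(i)}_k)^r|x^{(i)}|^{1-r}\Big)^\alpha,\qquad
\rho_k=\mu_k^{-r}\operatorname{diag}_i\Big((x^{(i)}_k)^r|x^{(i)}|^{1-r}\Big),
$$
and $\sigma=\operatorname{diag}_i(|x^{(i)}|)$. Then $\mu_k(X\rho_k)^\alpha=\operatorname{diag}_i(x^{(i)}_k)$.

Choose $P_k=\sum_ix^{(i)}_k$ for $f_{\rm sandA}$. For the Rényi objectives, choose $P$ so that $w\propto\mu$. Then (1) holds, and $\sigma$ is a minimizer. It is the only diagonal minimizer, because $f$ is strictly convex on diagonal states for these inputs.

The formula returns diagonal matrices on diagonal inputs. Reading the $x^{(i)}$ off the summands of (1) shows that the underlying classical input arises from this construction. For all nearby choices of the $x^{(i)}$, the formula must return $\sigma$.

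*Step 2: Freezing the scalars.* Drop the constraint $\sum_i|x^{(i)}|=1$, and evaluate each $\tau_j$ after rescaling the vectors to satisfy it. Consider the analytic map
$$
(x^{(1)},\dots,x^{(d)})\longmapsto\Big(\tau_1,\dots,\tau_T,\ \mu_1,\dots,\mu_n,\ \sum_i|x^{(i)}|\Big).
$$
Move to a nearby point where its Jacobian has maximal rank. Each component is homogeneous, so we may take this point to satisfy the constraint.

A maximal nonsingular minor involves at most $T+n+1\le d-2$ of the vectors. After relabeling, it involves neither $x:=x^{(1)}$ nor $y:=x^{(2)}$. By the constant rank theorem, $(x,y)$ can vary over an open set $U_1\times U_2$ while the other vectors are adjusted to keep the map constant.

*Step 3: Differentiating the formula.* Replace $\rho_1$ by $\rho_1+\varepsilon(E_{12}+E_{21})$, where the $E_{ij}$ are matrix units. Let a dot denote the derivative at $\varepsilon=0$. After shrinking $U_1$ and $U_2$, we claim that each matrix $M$ in the formula has two properties:

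- at $\varepsilon=0$, it is diagonal, $M_{11}$ is an analytic function of $x$ alone, and $M_{22}$ is an analytic function of $y$ alone;
- the entries $\dot M_{12}$ and $\dot M_{21}$ are Cauchy-like.

The initial matrices have these properties by Step 2. Linear combinations and adjoints preserve them. So do products, since the $(1,2)$ entry of the derivative of $AB$ is $A_{11}\dot B_{12}+\dot A_{12}B_{22}$.

Now consider $g(M)$ for a block matrix $M$. Group its rows and columns by their index in $\mathbb C^d$. At $\varepsilon=0$, it becomes block diagonal, with first two blocks $B_1(x)$ and $B_2(y)$. This gives the first property. The $(1,2)$ block of the derivative of $g(M)$ is
$$
\frac1{2\pi\mathrm i}\oint g(\zeta)\,(\zeta-B_1(x))^{-1}\,\dot B_{12}\,(\zeta-B_2(y))^{-1}\,d\zeta ,
$$
where $\dot B_{12}$ is the corresponding block of $\dot M$.

Shrink $U_1$ and $U_2$ so that the eigenvalues of $B_1$ and $B_2$ are analytic, and any two of them agree everywhere or nowhere. Write each resolvent as an adjugate divided by a determinant. Every residue is then a polynomial in functions of $x$, functions of $y$, entries of $\dot B_{12}$, and reciprocals of nonzero differences of eigenvalues. So it is Cauchy-like. The $(2,1)$ block is handled in the same way, and the claim follows.

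Appending $X=\sigma^{r-1}$ to the formula shows that $\dot X_{12}$ is Cauchy-like.

*Step 4: Differentiating the optimality condition.* With $A_k=\mu_k^r\rho_k$, equation (1) reads
$$
X^{1/(r-1)}=\sum_k(XA_k)^\alpha .
$$
The derivatives $\dot\mu_k$ affect only diagonal entries. Taking the $(1,2)$ entry of the derivative gives
$$
\frac{|x|-|y|}{|x|^{r-1}-|y|^{r-1}}\dot X_{12}
=\sum_k\frac{x_k-y_k}{x_k^r-y_k^r}\,\frac{y_k^r}{|y|^{r-1}}\dot X_{12}
+\mu_1^r|x|^{r-1}\frac{x_1-y_1}{x_1^r-y_1^r}.
$$
Equivalently,
$$
\frac1K=\mu_1^{-r}\,|x|^{1-r}|y|^{1-r}\,\frac{x_1^r-y_1^r}{x_1-y_1}\,\dot X_{12}.
$$
Since $\mu_1$ is constant in $(x,y)$, the right side is Cauchy-like. ∎

*Proof of part 2.* Let $A=\rho_1^{-1}(\rho_1\rho_2)^{1/2}$, the positive definite solution of $A\rho_1A=\rho_2$. Put $F=\operatorname{Tr}[A\rho_1]$. For $\mu_1,\mu_2>0$, set $S=\mu_1I+\mu_2A$ and $\sigma=S\rho_1S$. Then $(\sigma\rho_1)^{1/2}=S\rho_1$ and $(\sigma\rho_2)^{1/2}=S\rho_1A$. So the matrix equation (1) holds, with
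$$
Q_1=\mu_1+F\mu_2,\qquad Q_2=F\mu_1+\mu_2 .
$$

It remains to make $\mu$ agree with its definition in Proposition 3.1, which also ensures $\operatorname{Tr}\sigma=1$. For the Rényi objectives, take $\mu=w/(w_1^2+w_2^2+2Fw_1w_2)^{1/2}$. For $f_{\rm sandA}$, let $t$ be the positive root of $P_1t^2+F(P_1-P_2)t-P_2$. Then take $\mu_1=(P_1/(1+Ft))^{1/2}$ and $\mu_2=t\mu_1$. ∎

### 6.3 Applicability to Optimal Values and Barycenters

For the optimal value, arbitrary parameters would make the question trivial. We instead start the list with $I$, the $\rho_k$, and the $P_kI$, and allow additional *trace steps* $M\mapsto(\operatorname{Re}\operatorname{Tr}M)I$.

**Corollary 6.4.** *Let $f$ be a sandwiched objective, with $n\ge2$ and $(\alpha,n)\ne(1/2,2)$. A formula that returns $f^\star I$ near a classical input has at least $d/2-2n-1$ trace steps.*

*Proof.* Suppose that it has $T$ trace steps. Extend $f^\star$ to unnormalized $\rho_k$ by the same definition. Each $Q_k$ is homogeneous in $\rho_k$, so normalizing the states only shifts the value explicitly and, for the Rényi objectives, changes $P$ explicitly. The extension thus has a formula with $T+n$ trace steps.

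Apply the chain rule backwards through this formula, as in [BS83], using the inner product $\operatorname{Re}\operatorname{Tr}[A^\dagger B]$. The adjoint of the derivative of each step is expressible by allowed steps. For a trace step, it is one more trace step. For a function step, it is $E\mapsto(\mathsf Dg(M)[E^\dagger])^\dagger$, and the Fréchet derivative $\mathsf Dg(M)[E]$ is the upper right block of
$$
g\begin{pmatrix}M&E\\0&M\end{pmatrix}
$$
(see [Hig08]). After taking Hermitian parts, we obtain all the gradients $\nabla_{\rho_k}f^\star$ with $2(T+n)$ trace steps in total.

Let $\sigma$ be a minimizer at a given input. As a function of the input, $f(\sigma)$ is at least $f^\star$, with equality at that input. Their gradients therefore agree:
$$
\nabla_{\rho_k}f^\star=\frac\alpha{\alpha-1}\mu_k(X\rho_k)^{\alpha-1}X .
$$
By (1), $\sigma=\frac{\alpha-1}\alpha\sum_k(\nabla_{\rho_k}f^\star)\rho_k$. Treating the traces and the $P_k$ as parameters, we have represented the minimizer with $2T+3n$ parameters. Theorem 6.3 gives $2T+3n\ge d-n-2$. ∎

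**Corollary 6.5.** *Let $n\ge3$. A matrix formula that returns the Bures–Wasserstein barycenter of $\rho_1,\dots,\rho_n$ with weights $P$ near a classical input has at least $d-n-3$ parameters.*

*Proof.* The barycenter $\Sigma$ solves $\Sigma=\sum_kP_k(\Sigma^{1/2}\rho_k\Sigma^{1/2})^{1/2}$ [BJL19]. Conjugating by $\Sigma^{1/2}$ shows that $\Sigma/\operatorname{Tr}\Sigma$ satisfies (1) for $f_{\rm sandR}$ at order $1/2$. The normalization costs one parameter, and Theorem 6.3 applies. ∎

## 7 Concluding Remarks

We have shown, in two models that both contain the Sibson identity, that it has no comparable counterpart for the sandwiched problems, apart from two states at order $1/2$. The first model also covers the Petz–Augustin information. These results concern exact finite expressions. They do not exclude integral representations or limits, and they do not make approximation hard.

Several questions remain open. Theorem 5.3 uses rank-deficient states and, at rational orders, a number of states that grows with $d$. We do not know whether a fixed number of full-rank states forces exponential degree. Theorem 6.3 applies to two full-rank states, but it requires regularity at a classical input and does not allow tensor powers of $\mathbb C^d$. We do not know whether the classification survives when arbitrary holomorphic functions may be applied on such tensor powers.
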